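\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage[margin=0.75in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Sc}{S_{\mathrm{c}}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Bob}{\mathrm{Bob}}
\newcommand{\bt}{\boldsymbol{\tau}}

\begin{document}
\title{Unique Information Is the Security Exponent of One-Way Key Agreement, under Subexponential Obfuscation and Nonuniform SETH}
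\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
The \emph{unique information} ($UI$) bounds the one-way secret key rate from above, but it can be positive when that rate is zero. We show that it measures how hard a long one-way key is to break. Assume that subexponentially secure indistinguishability obfuscation exists. Then, for every finite source, the best security exponent of polynomial-time one-way agreement on a long key is exactly $\sigma\cdot UI$, where $\sigma\in[0,1]$ is the exponent of the nonuniform complexity of circuit satisfiability. A nonuniform form of the strong exponential time hypothesis (SETH) gives $\sigma=1$. Under both assumptions we also determine the optimal success exponent of an eavesdropper of any exponential size. It starts at the Kullback--Leibler deficiency and reaches zero at the $UI$. The matching attacks need no assumptions, and the protocols do not depend on the eavesdropper's channel.
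\end{abstract}

\tableofcontents

\section{Introduction}
In the \emph{source model} of key agreement \cite{maurer,AC}, $n$ independent samples of a triple $(S,Y,Z)\sim P$ of finite random variables are drawn. Alice receives $S^n$, Bob receives $Y^n$, and an eavesdropper Eve receives $Z^n$. In a \emph{one-way} protocol, Alice computes a key $K$ and a single public message $C$, from which Bob has to find $K$. The largest rate at which such a key can be hidden from a computationally unbounded Eve is the one-way secret key rate $S_{\rightarrow}(S;Y|Z)$.

Banerjee et al.\ \cite{BOJR} proved that $S_\rightarrow(S;Y|Z)$ is at most the \emph{unique information} of Bertschinger et al.\ \cite{BROJA},
\begin{equation}\label{eq:UI}
UI(S;Y\backslash Z):=\min\{I_Q(S;Y|Z)\colon Q_{SY}=P_{SY},\ Q_{SZ}=P_{SZ}\}.
\end{equation}
For Gaussian variables the two quantities agree \cite{SGP}, but in general they do not. The key rate vanishes as soon as $Z$ is less noisy than $Y$, while the $UI$ vanishes only if $Z$ dominates $Y$ in the Blackwell order. Rauh, Banerjee, Olbrich and Jost \cite{RBOJ} showed that the $UI$ nevertheless has many formal properties of a key rate, among them a triangle inequality, and they sought an operational characterization of it in terms of key agreement. Their conjecture that the $UI$ lower bounds the two-way rate would supply one for the distributions that attain the minimum in \eqref{eq:UI}. They also noted that the one-way and two-way rates violate the consistency condition needed for an information decomposition; see also \cite{JEC}.

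We leave that conjecture aside and give a characterization that covers all finite distributions. We allow the key to be long, and we ask how much computation Eve needs in order to break it.

\begin{definition}\label{def:strength}
A \emph{protocol} is a pair of polynomial-time algorithms. Alice's is randomized and maps $S^n$ to a message $C$ and a key $K\in\{0,1\}^{\ell(n)}$, where $\ell(n)/n\to\infty$. Bob's is deterministic and satisfies $\Pr[\Bob(Y^n,C)=K]\to1$. Let $U$ be an independent uniform string of length $\ell(n)$, and put
\[
\Adv_n(T):=\max_{\mathsf E}\big|\Pr[\mathsf E(Z^n,C,K)=1]-\Pr[\mathsf E(Z^n,C,U)=1]\big|,
\]
where $\mathsf E$ ranges over randomized Boolean circuits of size at most $T$. The protocol \emph{withstands} the exponent $E>0$ if $\Adv_n(2^{nE})\to0$. The \emph{strength rate} $\Sc(S;Y|Z)$ is the supremum of the exponents withstood by some protocol, or $0$ if there are none.
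\end{definition}
Any coins that Bob needs can be included in $C$. We consider one-way protocols because, with two-way communication, public-key cryptography makes the source unnecessary.

If satisfiability is easy, every long key can be broken, so a formula for $\Sc$ must involve the complexity of that problem. Let $\sigma\in[0,1]$ be the exponent of circuit satisfiability (Definition~\ref{def:sigma}). Our main result, Theorem~\ref{thm:main}, states that if subexponentially secure indistinguishability obfuscation exists, then
\begin{equation}\label{eq:main}
\Sc(S;Y|Z)=\sigma\cdot UI(S;Y\backslash Z).
\end{equation}
The inequality ``$\le$'' is unconditional. A perfect secret bit has $UI=1$, so \eqref{eq:main} says that one sample of the source gives exactly as much computational security as $UI(S;Y\backslash Z)$ secret bits. This is so even if no secret bit can be extracted by one-way communication. A nonuniform form of the strong exponential time hypothesis (SETH) gives $\sigma=1$. With this additional assumption, Theorem~\ref{thm:exponent} determines the whole trade-off between Eve's size and her probability of finding the key.

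The closest earlier work is on computational wiretap coding. Ishai, Korb, Lou and Sahai \cite{IKLS} showed, using idealized obfuscation, that secrecy against polynomial-time eavesdroppers is possible if and only if Bob's channel is not a degraded version of Eve's. Ishai, Jain, Lou, Sahai and Zhandry \cite{IJLSZ} obtained the same conclusion from indistinguishability obfuscation and injective pseudorandom generators when the input alphabet is binary. Strong forms of obfuscation also yield computational fuzzy extractors \cite{BCKP,FRS}. These are feasibility results. To our knowledge, the optimal security exponent had not been determined, even for binary inputs.

Several of our tools come from this literature. Obfuscating a program that releases a secret on statistically plausible inputs is the idea of \cite{IKLS}. Analyzing it through an equivalent program that depends on Eve's observation and runs a list decoder is the idea of \cite{IJLSZ}. Obfuscation turns worst-case hardness into average-case hardness \cite{KMNPRY}, and Ilango and Lombardi \cite{IL} showed that it can do so without loss in the exponent. Our attack is a guessing argument of the kind used in \cite{AM,NOS}. The step that makes the two sides meet is Proposition~\ref{prop:embed}. It hides a string of nearly $n\cdot UI$ bits in Alice's sequence, with no change to the joint law of that sequence and Eve's, so that the string can be efficiently list decoded from \emph{every} input that the program accepts.

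\section{The Unique Information and Hidden Strings}
This section uses no computational assumptions. Logarithms are to base two, $[x]^+=\max\{x,0\}$, and $UI$ stands for $UI(S;Y\backslash Z)$. We remove symbols of probability zero from Alice's alphabet $\Scal$ and put $A:=\log|\Scal|$. We may assume $|\Scal|,|\Ycal|\ge2$, since otherwise $UI=0$ and all our achievability statements are trivial. We use the standard estimates of the method of types \cite[Chapter~2]{CK}.

\subsection{An exponent between the deficiency and the unique information}
For a distribution $Q$ on $\Scal\times\Ycal\times\Zcal$, write $D_Q:=D(Q_{SZ}\|P_{SZ})$ and $I_Q:=I_Q(S;Y|Z)$. For $E\ge0$, define
\begin{equation}\label{eq:F}
F(E):=\min_{Q\colon Q_{SY}=P_{SY}}\ D_Q+[I_Q-E]^+ .
\end{equation}
The minimum exists by compactness and lower semicontinuity. The function $F$ is nonincreasing and $1$-Lipschitz, and the choice $Q=P$ shows that $F\le A$. By the chain rule,
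\begin{equation}\label{eq:var}
D_Q+I_Q=\min_{\lambda}D(Q\,\|\,P_{SZ}\lambda),
\end{equation}
where $\lambda$ ranges over channels from $\Zcal$ to $\Ycal$ and $(P_{SZ}\lambda)(s,y,z)=P_{SZ}(s,z)\lambda(y|z)$.

\begin{enumerate}[label=\textbf{P.\arabic*}]
\item\label{P:ends} (\textit{Endpoints}). $F(E)=0$ if and only if $E\ge UI$. Moreover, $F(0)=\min_\lambda D\big(P_{SY}\|(P_{SZ}\lambda)_{SY}\big)$, which is the weighted output deficiency of \cite[Definition~7]{BOJR}.
\item\label{P:convex} (\textit{Convexity}). $D_Q$ and $D_Q+I_Q$ are convex functions of $Q$.
\end{enumerate}
The first part of \ref{P:ends} holds because $D_Q=0$ means $Q_{SZ}=P_{SZ}$. The second part follows by minimizing \eqref{eq:var} over $Q_{Z|SY}$. Property~\ref{P:convex} follows from \eqref{eq:var} and the joint convexity of the divergence.

We also need relaxed versions of these quantities. Fix $\theta>0$ such that $1/\theta$ is an integer and $\theta<\min_sP_S(s)$. Let $\Wcal_\theta$ be a convex polytope of distributions on $\Scal\times\Ycal$ with rational vertices, which contains all distributions sufficiently close to $P_{SY}$ and lies within $\ell_1$-distance $\theta$ of $P_{SY}$. Define $F_\theta$ as in \eqref{eq:F}, with the constraint $Q_{SY}\in\Wcal_\theta$. For a distribution $\tau$ on $\Scal\times\Zcal$, let
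\begin{equation}\label{eq:u}
u(\tau):=\min\{I_Q\colon Q_{SZ}=\tau,\ Q_{SY}\in\Wcal_\theta\}.
\end{equation}
If no such $Q$ exists, we call $\tau$ \emph{infeasible} and put $u(\tau):=A$. As in \ref{P:ends}, $F_\theta(E)>0$ for $E<u(P_{SZ})$. The next property is proved in the appendix.
\begin{enumerate}[resume,label=\textbf{P.\arabic*}]
\item\label{P:cont} (\textit{Continuity, uniformly in Eve's channel}). There is a function $\omega$, depending only on $P_{SY}$, with $\omega(\theta)\to0$ as $\theta\to0$, such that $u(P_{SZ})\ge UI-\omega(\theta)$ and $F_\theta(E)\ge F(E)-\omega(\theta)$ for all $E\ge0$.
\end{enumerate}

\subsection{A blockwise test}
Define the constants
\[
L:=\lceil 2\theta^{-1}\log|\Ycal|\rceil,\qquad t:=L/\theta,\qquad m:=t/\theta ,
\]
and, for a given $n$, put
\[
h:=\lceil\log n\rceil,\qquad q:=2^h,\qquad b:=mh,\qquad N:=\lfloor n/b\rfloor .
\]
We cut the first $Nb$ positions into $N$ blocks of length $b$. Alice and Bob will ignore the remaining positions. Two words in $\Scal^b$ and $\Ycal^b$ \emph{match} if their joint type lies in $\Wcal_\theta$. A sequence $s\in\Scal^{Nb}$ \emph{accepts} $y\in\Ycal^{Nb}$ if the two match in all but at most $\theta N$ blocks.

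By Hoeffding's inequality, there is a constant $\gamma>0$ such that, for large $n$, a block of $(S^n,Y^n)$ fails to match with probability at most $2^{-\gamma b}$. Hence
\begin{equation}\label{eq:correct}
\Pr[S^{Nb}\text{ does not accept }Y^{Nb}]\le 2^N2^{-\gamma b\theta N}=2^{-\Omega(n)}.
\end{equation}

The \emph{profile} of $(S^n,Z^n)$ is the sequence $\bt=(\tau_1,\dots,\tau_N)$ of the joint types of its blocks. There are at most $(b+1)^{|\Scal||\Zcal|N}=2^{o(n)}$ profiles. Given the profile, the blocks are independent and uniform on their type classes. Put
\[
\bar u(\bt):=\frac1N\sum_{i=1}^N u(\tau_i),\qquad k(\bt):=\big\lfloor n\,(\bar u(\bt)-6A\theta)\big\rfloor .
\]

\begin{lemma}\label{lem:profile}
For every profile $\bt$ and every $E\ge0$, \ $\Pr[\bt]\le 2^{-Nb\,(F_\theta(E)-[\bar u(\bt)-E]^+)}$.
\end{lemma}
\begin{proof}
We have $\Pr[\bt]\le2^{-Nb\bar D}$, where $\bar D=\frac1N\sum_iD(\tau_i\|P_{SZ})$. Let $Q_i$ attain the minimum in \eqref{eq:u} for $\tau_i$, or let $Q_i=P$ if $\tau_i$ is infeasible. In both cases $D(\tau_i\|P_{SZ})\ge D_{Q_i}$ and $u(\tau_i)\ge I_{Q_i}$. The average $\bar Q$ of the $Q_i$ satisfies $\bar Q_{SY}\in\Wcal_\theta$. By \ref{P:convex},
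\[
\bar D+[\bar u-E]^+=\max\{\bar D,\ \bar D+\bar u-E\}\ge\max\{D_{\bar Q},\ D_{\bar Q}+I_{\bar Q}-E\}\ge F_\theta(E).\qedhere
\]
\end{proof}

\subsection{Hiding a string in Alice's sequence}
Below, $\pi=(\pi_1,\dots,\pi_N)$ denotes a tuple of permutations of $\{1,\dots,b\}$. It acts on sequences of length $Nb$ by permuting the positions within each block.

\begin{proposition}\label{prop:embed}
Let $n$ be large, and let $\bt$ be a profile of positive probability with $k:=k(\bt)\ge1$. Then there exist a sequence $z\in\Zcal^{Nb}$, a map $s\colon\{0,1\}^k\to\Scal^{Nb}$, and a map $\Lcal$ from $\Ycal^{Nb}$ to lists of strings in $\{0,1\}^k$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every fixed $r\in\{0,1\}^k$ and uniform $\pi$, the pair $(\pi s(r),\pi z)$ has the law of $(S^{Nb},Z^{Nb})$ given $\bt$.
\item For all $r$, $\pi$ and $y$, if $\pi s(r)$ accepts $y$, then $r\in\Lcal(\pi^{-1}y)$.
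\item The maps $s$ and $\Lcal$ are computed by circuits whose size is bounded by a polynomial in $n$. The polynomial depends only on $\theta$, $\Wcal_\theta$, $\Scal$ and $\Ycal$.
\end{enumerate}
\end{proposition}

The map $s$ is a concatenated code \cite{Forney}. The unique information enters through the inner code. Nothing constrains the joint type of an accepted input with Eve's sequence, so the inner code has to cope with every coupling of the two marginals. This is the minimization in \eqref{eq:UI}.

\begin{lemma}\label{lem:inner}
Let $n$ be large, let $\tau$ be a joint type of length $b$ on $\Scal\times\Zcal$, and put $m_\tau:=[\lfloor m(u(\tau)-\theta)\rfloor]^+$. There exist $z_\tau\in\Zcal^b$ and words $s_\tau(w)\in\Scal^b$, indexed by $w\in\Fb_q^{m_\tau}$, such that every pair $(s_\tau(w),z_\tau)$ has type $\tau$, and every $y\in\Ycal^b$ matches $s_\tau(w)$ for at most $L$ indices $w$.
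\end{lemma}
\begin{proof}
Fix a word $z_\tau$ of type $\tau_Z$. Draw the words $s_\tau(w)$ independently and uniformly among those that have joint type $\tau$ with $z_\tau$. If $m_\tau=0$, there is only one word. If $\tau$ is infeasible, no match is possible. We may therefore exclude both cases.

Fix $y$. We draw from a set of at least $(b+1)^{-|\Scal||\Zcal|}2^{bH_\tau(S|Z)}$ words. At most $2^{bH_Q(S|YZ)}$ of them have a given joint type $Q$ with $(y,z_\tau)$. If such a word matches $y$, then $Q$ is admissible in \eqref{eq:u}, so $H_\tau(S|Z)-H_Q(S|YZ)=I_Q\ge u(\tau)$. Summing over $Q$, one word matches $y$ with probability
\[
p_y\le(b+1)^{2|\Scal||\Ycal||\Zcal|}\,2^{-bu(\tau)}.
\]
Since $q^{m_\tau}\le2^{b(u(\tau)-\theta)}$, we get $q^{m_\tau}p_y\le2^{-\theta b/2}$ for large $n$. The probability that some $y$ has $L+1$ matches is thus at most $|\Ycal|^b\,2^{-(L+1)\theta b/2}<1$.
\end{proof}

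The outer code is a folded Reed--Solomon code \cite{GR} with symbols of unequal lengths. Let $m_1,\dots,m_N$ be integers in $[0,mA]$, and let $M:=\sum_im_i$. For large $n$ we have $M\le nA/h\le q-1$. Let $g$ generate $\Fb_q^\times$. For a polynomial $f\in\Fb_q[X]$, cut the sequence $f(1),f(g),\dots,f(g^{M-1})$ into consecutive pieces $w_i(f)\in\Fb_q^{m_i}$, $i=1,\dots,N$.

\begin{lemma}\label{lem:outer}
Let $\kappa$ be an integer with $1\le\kappa\le M-(2A+1)\theta Nm$. Given sets $\Lambda_i\subseteq\Fb_q^{m_i}$ with $|\Lambda_i|\le L$, one can compute in time polynomial in $n$ a list of at most $q^{t-1}$ polynomials that contains every $f$ of degree less than $\kappa$ with $w_i(f)\in\Lambda_i$ for all but at most $\theta N$ indices $i$.
\end{lemma}
The proof is the linear-algebraic argument of Guruswami and Wang \cite{GW}. We give it in the appendix.

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
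Take $m_i:=m_{\tau_i}$. Since $1/m\le\theta$, we have $M\ge Nm(\bar u-2\theta)$. Using $A\ge1$ and $Nb\ge n-b$, for large $n$,
\[
h\big(M-(2A+1)\theta Nm\big)\ge Nb(\bar u-5A\theta)\ge k+nA\theta-bA\ge k+h .
\]
Hence Lemma~\ref{lem:outer} applies with $\kappa=\lceil k/h\rceil$. Pad $r\in\{0,1\}^k$ with zeros and read it as the coefficient vector of a polynomial $f_r$ of degree less than $\kappa$. Put
\[
z:=(z_{\tau_1},\dots,z_{\tau_N}),\qquad s(r):=\big(s_{\tau_1}(w_1(f_r)),\dots,s_{\tau_N}(w_N(f_r))\big).
\]
The $i$th block of $(s(r),z)$ has type $\tau_i$, and a uniform permutation makes it uniform on its type class. This proves (i).

To compute $\Lcal(y)$, let $\Lambda_i$ be the set of all $w$ such that $s_{\tau_i}(w)$ matches the $i$th block of $y$. By Lemma~\ref{lem:inner}, $|\Lambda_i|\le L$. Run the algorithm of Lemma~\ref{lem:outer}, and output those $r$ for which $f_r$ is on its list. If $\pi s(r)$ accepts $y$, then $s(r)$ accepts $\pi^{-1}y$. On the input $\pi^{-1}y$ we then have $w_i(f_r)\in\Lambda_i$ for all but at most $\theta N$ indices. This proves (ii).

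Each inner code has at most $|\Scal|^b\le(2n)^{mA}$ words, so it can be stored as a table and searched exhaustively. Neither $s$ nor $\Lcal$ uses the words $z_{\tau_i}$. This proves (iii).
\end{proof}

\section{Bounds on the Strength Rate}

\subsection{Computational assumptions and the main theorems}

\begin{definition}\label{def:sigma}
For $c>0$ and an integer $d\ge1$, circuit satisfiability is \emph{$(c,d)$-hard} if, for all sufficiently large $k$, no randomized circuit of size at most $2^{ck}$ decides with error at most $1/3$ the satisfiability of every circuit with $k$ inputs and at most $k^d$ gates. Let $\sigma$ be the supremum of all $c$ for which this holds with some $d$, or $0$ if there is no such $c$.
\end{definition}
Exhaustive search gives $\sigma\le1$. A CNF formula of bounded width is a circuit of polynomial size. Thus the exponential time hypothesis implies $\sigma>0$, and SETH implies $\sigma=1$, when these hypotheses \cite{IP} are taken against nonuniform algorithms and for all large input lengths.

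\begin{definition}\label{def:iO}
A \emph{subexponentially secure indistinguishability obfuscator} is a randomized polynomial-time algorithm $\Ocal$ with the following properties. For every circuit $G$, the output $\Ocal(1^\nu,G)$ is a circuit that computes the same function as $G$. There is a constant $a>0$ such that, for all large $\nu$, if $G$ and $G'$ have the same size, at most $\nu$, and compute the same function, then no circuit of size $2^{\nu^a}$ distinguishes $\Ocal(1^\nu,G)$ from $\Ocal(1^\nu,G')$ with advantage more than $2^{-\nu^a}$.
\end{definition}
The notion goes back to \cite{BGI}; see \cite{JLS} for a construction. We write ``assume obfuscation'' for the assumption that such an algorithm exists.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=(\alph*)]
\item For every finite source, $\Sc(S;Y|Z)\le\sigma\cdot UI(S;Y\backslash Z)$.
\item Assume obfuscation. Then equality holds in (a). Moreover, for every $P_{SY}$ and $\epsilon>0$ there is a single protocol that, for every finite $Z$, withstands all exponents $0<E<\sigma\cdot UI(S;Y\backslash Z)-\epsilon$. Its error probability and Eve's advantage are $2^{-\Omega(n)}$.
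\end{enumerate}
\end{theorem}

The second theorem concerns key recovery. Let $\Rec_n(T)$ be the largest probability with which a randomized circuit of size at most $T$, on input $(Z^n,C)$, outputs a list that contains $K$. The list has at most $T$ entries. This models an Eve who can check her guesses, for instance against a message encrypted with $K$.

\begin{theorem}\label{thm:exponent}
\begin{enumerate}[label=(\alph*)]
\item For every finite source, every protocol and every $E>0$, \ $\Rec_n(2^{nE})\ge2^{-nF(E)-o(n)}$.
\item Assume obfuscation and $\sigma=1$. For every $P_{SY}$ and $\epsilon>0$ there is a single protocol such that, for every finite $Z$, every $E>0$ and all large $n$, \ $\Rec_n(2^{nE})\le2^{-n(F(E)-\epsilon)}$.
\end{enumerate}
\end{theorem}
By \ref{P:ends}, the two ends of this trade-off are two known measures of deviation from the Blackwell order. Under the assumptions of (b), the deficiency is the success exponent of an Eve whose size exponent tends to zero. The unique information is the size exponent at which her success probability stops being exponentially small.

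\subsection{An attack on every protocol}
Eve feeds guesses for $Y^n$ into Bob's algorithm. A protocol that is correct for $P$ is also correct for every $Q$ with $Q_{SY}=P_{SY}$, so she may base her guesses on whichever such $Q$ suits her best.

Fix a protocol, such a $Q$, and $\delta>0$. Choose a channel $\lambda$ with dyadic rational entries such that $\lambda(y|z)\ge2^{-\delta}Q(y|z)$ whenever $Q(z)>0$. The success probability of one guess is
\[
\beta:=\lambda^n\big(\{y\colon\Bob(y,C)=K\}\,\big|\,Z^n\big),
\]
which is a function of $(Z^n,C,K)$. Put $\beta_0:=\frac12\,2^{-n(I_Q+2\delta)}$.

\begin{lemma}\label{lem:guess}
If the source is i.i.d.\ with law $Q$, then $\Pr[\beta\ge\beta_0]\to1$.
\end{lemma}
\begin{proof}
Consider the event that $\Bob(Y^n,C)=K$ and $Q^n(Y^n|S^n,Z^n)\le2^{n(I_Q+\delta)}Q^n(Y^n|Z^n)$. Its probability tends to one, by correctness and the law of large numbers. By Markov's inequality, its conditional probability given $(S^n,Z^n,C,K)$ is at least $1/2$, with probability tending to one. Alice computes $(C,K)$ from $S^n$ and her own coins, so the conditional law of $Y^n$ is $Q^n(\cdot|S^n,Z^n)$. Every $y$ for which the event occurs satisfies $\lambda^n(y|Z^n)\ge2^{-n(I_Q+2\delta)}Q^n(y|S^n,Z^n)$. Summing over these $y$ gives $\beta\ge\beta_0$.
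\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(a)]
Let $Q$ attain $F(E)$. Under $Q$, with probability at least $1/2$ for large $n$, we have both $\beta\ge\beta_0$ and $P^n(S^n,Z^n)\ge2^{-n(D_Q+\delta)}Q^n(S^n,Z^n)$. Hence $\Pr[\beta\ge\beta_0]\ge\frac12\,2^{-n(D_Q+\delta)}$ under $P$. A circuit of size $2^{nE}$ can draw $J=2^{nE-o(n)}$ independent guesses from $\lambda^n(\cdot|Z^n)$ and list Bob's outputs on them. Since $1-(1-\beta_0)^J\ge\frac12\min\{1,J\beta_0\}$,
\[
\Rec_n(2^{nE})\ge2^{-n(D_Q+[I_Q-E]^++3\delta)-o(n)} .
\]
As $\delta$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $Q$ attain the minimum in \eqref{eq:UI}. Since $Q_{SZ}=P_{SZ}$, the triple $(Z^n,C,K)$ has the same law under $P$ and $Q$. So the conclusion of Lemma~\ref{lem:guess} holds under $P$.

For a large integer $k$, let $n:=\lfloor k/(UI+3\delta)\rfloor$. Eve receives $(Z^n,C,\tilde K)$, where $\tilde K$ is $K$ or $U$. She draws a uniformly random affine map over $\Fb_2$ from $\{0,1\}^k$ to the $O(n)$ coins needed to sample from $\lambda^n(\cdot|Z^n)$. This defines pairwise independent guesses $y(r)$, $r\in\{0,1\}^k$. She writes down the circuit $\Phi$ that, on input $r$, tests whether $\Bob(y(r),C)=\tilde K$. It has at most $k^d$ gates for some constant $d$.

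If $\tilde K=K$ and $\beta\ge\beta_0$, then by Chebyshev's inequality $\Phi$ is unsatisfiable with probability at most $1/(2^k\beta_0)\le2^{1-n\delta}$. If $\tilde K=U$, then $\Phi$ is satisfiable with probability at most $2^{k-\ell(n)}\to0$. Let $c>\sigma$. For infinitely many $k$, a circuit of size $2^{ck}$ decides satisfiability of such $\Phi$ with error at most $1/3$. For the corresponding $n$, Eve has advantage at least $1/3-o(1)$ and size $2^{ck}+n^{O(1)}$. Thus the protocol withstands no $E>c\,(UI+3\delta)$. Now let $c\downarrow\sigma$ and $\delta\downarrow0$.
\end{proof}

\subsection{A protocol that meets the bound}
The protocol has parameters $\theta$ and $d$. For $s\in\Scal^{Nb}$ and a key $K$, let
\[
G_{s,K}(y):=\begin{cases}K&\text{if $s$ accepts $y$,}\\ \bot&\text{otherwise.}\end{cases}
\]
Alice draws $K$ uniformly from $\{0,1\}^{n^2}$, pads the circuit $G_{S^{Nb},K}$ to a fixed polynomial size, and publishes its obfuscation $C$. Bob evaluates $C$ on $Y^{Nb}$. By \eqref{eq:correct}, he fails with probability $2^{-\Omega(n)}$.

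The amount of padding is dictated by circuits that occur only in the analysis. Take $\bt,k,s,\Lcal$ as in Proposition~\ref{prop:embed}, and let $\Psi$ be a circuit with $k$ inputs and at most $k^d+k^3$ gates. Define
\[
G_{\Psi,\pi,K}(y):=\begin{cases}K&\text{if there is $r\in\Lcal(\pi^{-1}y)$ such that $\Psi(r)=1$ and $\pi s(r)$ accepts $y$,}\\ \bot&\text{otherwise.}\end{cases}
\]
Since $k\le An$, Proposition~\ref{prop:embed}(iii) bounds the size of these circuits by a polynomial in $n$ that does not depend on $Z$. We pad them, Alice's circuit, and the constant circuit $G_\bot$ to one common polynomial size. We choose the security parameter $\nu$ polynomial in $n$, at least this size, and with $\nu^a\ge n^2$, and we omit it from the notation.

We use the Valiant--Vazirani reduction \cite{VV} in the following form \cite[Chapter~17]{AB}. A randomized polynomial-time algorithm adds $O(k^2)$ gates to a circuit $\Phi$ with $k$ inputs, producing a circuit $\Psi$ with the same inputs. If $\Phi$ is unsatisfiable, so is $\Psi$. Otherwise, $\Psi$ has exactly one satisfying assignment with probability at least $1/(8k)$.

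Write $\Rec_{\bt}(T)$ and $\Adv_{\bt}(T)$ for $\Rec_n(T)$ and $\Adv_n(T)$ when the source is conditioned on the profile $\bt$.

\begin{proposition}\label{prop:reduction}
Assume obfuscation, and let circuit satisfiability be $(c,d)$-hard. For the protocol above and every finite $Z$, there is a polynomial $p$ such that the following holds for all large $n$. For every $T\ge1$ and every profile $\bt$ of positive probability with $k:=k(\bt)\ge\theta n$,
\[
\Rec_{\bt}(T)\le p(n)\,T\,2^{-ck}\qquad\text{and}\qquad\Adv_{\bt}(T)^2\le p(n)\,T\,2^{-ck}.
\]
\end{proposition}
\begin{proof}
Let $\eta$ denote $\Rec_{\bt}(T)$ or $\Adv_{\bt}(T)$, and let $\mathsf E$ be a circuit that attains it. We may assume $T\le2^{ck}$ and $\eta\ge2^{-ck}$. In particular, $T$ and $1/\eta$ are at most $2^{An}$. We turn $\mathsf E$ into a circuit for satisfiability on $k$ inputs, with the data $z,s,\Lcal$ of Proposition~\ref{prop:embed} hardwired.

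A \emph{trial} on $\Psi$ draws $\pi$ and $K$ uniformly, extends $\pi z$ to a sequence $\tilde Z^n$ by $n-Nb$ independent symbols with law $P_Z$, and outputs
\[
\big(\tilde Z^n,\ \Ocal(G_{\Psi,\pi,K}),\ K\big).
\]
A circuit of polynomial size does this, given $\Psi$, up to a sampling error of $2^{-n^2}$ in total variation. Call two random variables \emph{close} if no circuit of size $2^{n^2/2}$ distinguishes them with advantage more than $2^{1-n^2}$. Applying Definition~\ref{def:iO} for each fixed value of $(\pi,K,\tilde Z^n)$ gives two facts.
\begin{enumerate}[label=(\arabic*)]
\item If $\Psi$ has exactly one satisfying assignment $r$, then $G_{\Psi,\pi,K}$ computes the same function as $G_{\pi s(r),K}$, by Proposition~\ref{prop:embed}(ii). By Proposition~\ref{prop:embed}(i), the output of the trial is then close to $(Z^n,C,K)$ given $\bt$.
\item If $\Psi$ is unsatisfiable, then $G_{\Psi,\pi,K}$ computes the same function as $G_\bot$. The output of the trial is then close to $(\tilde Z^n,\Ocal(G_\bot),K)$, in which $K$ is independent of the other two components.
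\end{enumerate}

\emph{Recovery.} Given $\Phi$ with $k$ inputs and at most $k^d$ gates, repeat the following $\lceil32k/\eta\rceil$ times: apply the Valiant--Vazirani reduction, run a trial on the result, and give the first two components to $\mathsf E$. Accept if in some repetition the list output by $\mathsf E$ contains the key of that trial.

If $\Phi$ is satisfiable, each repetition succeeds with probability at least $\eta/(16k)$, by (1). We then accept with probability at least $1-e^{-2}$. If $\Phi$ is unsatisfiable, each repetition succeeds with probability at most $(T+2)2^{-n^2}$, by (2), and we accept with probability $o(1)$. The circuit has size at most $p(n)T/\eta$ for a polynomial $p$. Since $k\ge\theta n$ is large, hardness gives $p(n)T/\eta>2^{ck}$.

\emph{Distinguishing.} Let $a_0$ be the acceptance probability of $\mathsf E$ on $(\tilde Z^n,\Ocal(G_\bot),U)$. Let $a_1$ and $a_2$ be its acceptance probabilities on $(Z^n,C,K)$ and $(Z^n,C,U)$, given $\bt$. Then $|a_j-a_0|\ge\eta/2$ for some $j\in\{1,2\}$. If $j=2$, modify the trial by replacing its last component with an independent uniform string. By (1) and (2), the probability that $\mathsf E$ accepts the output of a trial on $\Psi$ is within $2^{1-n^2}$ of $a_j$ if $\Psi$ has exactly one satisfying assignment, and within $2^{1-n^2}$ of $a_0$ if it has none.

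Given $\Phi$, apply the Valiant--Vazirani reduction $16k$ times independently. For each result, use $O(\eta^{-2}\log k)$ trials to estimate this probability within $\eta/8$, with failure probability at most $1/(100k)$. Accept if some estimate differs from $a_0$ by more than $\eta/4$; the thresholds are hardwired. For every $\Phi$, the error probability is at most $e^{-2}+0.16<1/3$. After enlarging $p$, the circuit has size at most $p(n)T/\eta^2$. Hardness gives $p(n)T/\eta^2>2^{ck}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\sigma=0$, there is nothing to prove. Otherwise choose $c>\sigma-\epsilon/(2A)$ and $d$ such that circuit satisfiability is $(c,d)$-hard. Choose $\theta$ with $\omega+9A\theta<\epsilon/2$, where $\omega=\omega(\theta)$. These choices do not depend on $Z$. Let $0<E<\sigma\cdot UI-\epsilon$. Since $c\le1$ and $UI\le A$,
\begin{equation}\label{eq:E}
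0<E<c\,(UI-\omega-9A\theta).
\end{equation}
Put $u_0:=UI-\omega-\theta>0$. By \ref{P:cont}, $u_0<u(P_{SZ})$, so $F_\theta(u_0)>0$. By Lemma~\ref{lem:profile}, the profiles with $\bar u(\bt)\le u_0$ have total probability at most $2^{o(n)-NbF_\theta(u_0)}=2^{-\Omega(n)}$.

For large $n$, every other profile has $k(\bt)\ge n(UI-\omega-8A\theta)\ge\theta n$. Proposition~\ref{prop:reduction} and \eqref{eq:E} then give $\Adv_{\bt}(2^{nE})^2\le p(n)2^{-cA\theta n}$. Averaging over profiles yields $\Adv_n(2^{nE})=2^{-\Omega(n)}$. Equality in (a) follows on letting $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(b)]
Choose $\theta$ with $\omega(\theta)+8A\theta<\epsilon$. Let $c=1-\theta$, and choose $d$ such that circuit satisfiability is $(c,d)$-hard. We claim that, for large $n$, every profile of positive probability satisfies
\begin{equation}\label{eq:cond}
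\Rec_{\bt}(2^{nE})\le2^{-n[\bar u(\bt)-E]^++8A\theta n}.
\end{equation}
If $k(\bt)<\theta n$, then $\bar u(\bt)\le8A\theta$, and the right side is at least one. The same is true if $\bar u(\bt)\le E$. In the remaining case, \eqref{eq:cond} follows from Proposition~\ref{prop:reduction}, because $ck(\bt)\ge n(\bar u(\bt)-7A\theta)-1$.

Multiply \eqref{eq:cond} by the bound of Lemma~\ref{lem:profile} and sum over the $2^{o(n)}$ profiles. Since $n-b\le Nb\le n$, Property~\ref{P:cont} gives
\[
\Rec_n(2^{nE})\le2^{-NbF_\theta(E)+8A\theta n+o(n)}\le2^{-n(F(E)-\omega(\theta)-8A\theta)+o(n)}.\qedhere
\]
\end{proof}

\begin{remark}[Key length]\label{rem:length}
The proof of Theorem~\ref{thm:main}(a) works whenever $\ell(n)\ge nR$ for some $R>UI$; one takes $\delta$ with $UI+3\delta<R$. So no key rate above $UI$ is possible against circuits of size $2^{nE}$ with $E>\sigma\cdot UI$. Assuming obfuscation, every key rate is possible when $0<E<\sigma\cdot UI$.
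\end{remark}

\begin{example}
Let $S$ be a uniform bit. Let $Y$ be $S$ flipped with probability $\alpha$, and let $Z$ be $S$ erased with probability $\xi>2\alpha$. In every coupling, $Y\ne S$ has conditional probability at most $\alpha/\xi$ given an erasure. Fano's inequality gives $UI\ge\xi\,(1-h_2(\alpha/\xi))$, where $h_2$ is the binary entropy, and equality is attained by placing all flips on erased positions. For $\xi\le4\alpha(1-\alpha)$, Eve's channel is less noisy than Bob's \cite{Nair}, so $S_\rightarrow=0$.

For $\alpha=0.1$ and $\xi=0.36$ we get $S_\rightarrow=0$ and $UI\approx0.053$. Assuming obfuscation and $\sigma=1$, this source therefore gives about $0.053$ bits of security per sample, and no protocol gives more.
\end{example}

\subsection{A decomposition of key strength}
Unlike the one-way and two-way key rates, the strength rate fits into an information decomposition. Recall from \cite{BROJA} the shared information $SI(S;Y,Z)=I(S;Y)-UI(S;Y\backslash Z)$ and the synergistic information $CI(S;Y,Z)=I(S;Y|Z)-UI(S;Y\backslash Z)$. Write $\Sc(S;Y)$ for the strength rate when Eve's variable is constant.

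\begin{corollary}\label{cor:decomp}
Assume obfuscation and $\sigma>0$. Then $\Sc(S;Y|Z)=0$ if and only if $Z$ dominates $Y$ in the Blackwell order. Furthermore, for all finite $S,Y,Z,Z'$,
\begin{align*}
\Sc(S;Y)+\Sc(S;Z|Y)&=\Sc(S;Z)+\Sc(S;Y|Z),\\
\Sc(S;Y|Z)&\le\Sc(S;Y|Z')+\Sc(S;Z'|Z),\\
\sigma\cdot SI(S;Y,Z)&=\Sc(S;Y)-\Sc(S;Y|Z),\\
\sigma\cdot CI(S;Y,Z)&=\Sc(S;YZ|Z)-\Sc(S;Y|Z).
\end{align*}
\end{corollary}
\begin{proof}
Apply \eqref{eq:main}. The Blackwell property and the consistency condition for the $UI$ are proved in \cite{BROJA}, and the triangle inequality in \cite{RBOJ}. The bounds $I(S;Y)-I(S;Z)\le UI(S;Y\backslash Z)\le I(S;Y|Z)$ show that $\Sc(S;Y)=\sigma I(S;Y)$ and $\Sc(S;YZ|Z)=\sigma I(S;Y|Z)$.
\end{proof}
In units of $\sigma$, the shared information is the strength that is lost when Eve obtains $Z$. The synergistic information is the strength that is gained when Bob obtains $Z$ as well.

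The same proofs apply when Bob's channel is only partly known.

\begin{theorem}\label{thm:compound}
Let $\Wcal$ be a nonempty compact convex set of distributions on $\Scal\times\Ycal$ with marginal $P_S$, and require protocols to be correct for every distribution in $\Wcal$. Then Theorems~\ref{thm:main} and~\ref{thm:exponent} hold, each part under the same assumptions, with the constraint $Q_{SY}=P_{SY}$ in \eqref{eq:UI} and \eqref{eq:F} replaced by $Q_{SY}\in\Wcal$.
\end{theorem}
\begin{proof}
The attacks use the constraint on $Q_{SY}$ only to ensure correctness under $Q$. For the protocol, take for $\Wcal_\theta$ a rational polytope that contains a neighborhood of $\Wcal$ in the simplex and lies within distance $\theta$ of $\Wcal$. Then \eqref{eq:correct} holds for every distribution in $\Wcal$. Where $P$ serves as an admissible choice of $Q$, use any distribution with marginal $P_{SZ}$ whose $(S,Y)$-marginal lies in $\Wcal$. In the proof of \ref{P:cont}, replace $P_{SY}$ by a point of $\Wcal$ nearest to $Q_{SY}$. No other step involves $P_{SY}$.
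\end{proof}
For instance, let Eve's variable be constant, and let Bob observe $(Y_1,\dots,Y_j)$, where only the marginals $P_{SY_i}$ are known. Assuming obfuscation, the strength rate is $\sigma$ times the minimum of $I_Q(S;Y_1\dots Y_j)$ over all $Q$ with these marginals. This minimum is the \emph{union information} of Griffith and Koch \cite{GK}.

\section{Conclusion}
Assuming subexponentially secure indistinguishability obfuscation, the strength rate of one-way key agreement equals the unique information times the exponent $\sigma$ of circuit satisfiability. If $\sigma>0$, this characterizes the $UI$ of every finite source operationally, as the ratio of its strength rate to that of a perfect secret bit. If $\sigma=1$, the deficiency and the $UI$ are the two ends of the optimal trade-off between Eve's size and her success probability.

The protocols run in polynomial time, but the degree grows as the optimum is approached, and they are not meant to be practical. We do not know whether the optimal exponent can be reached in polynomial time without obfuscation. We also leave open whether keys with a rate between $S_\rightarrow$ and $UI$ can stay indistinguishable from uniform beyond the exponent $\sigma\cdot UI$.

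\appendix
\begin{proof}[Proof of Property~\ref{P:cont}]
Let $p_0:=\min_sP_S(s)$, so that $\theta<p_0\le1/2$. Put
\[
\rho:=\frac{p_0}{p_0-\theta},\qquad\zeta:=h_2(\theta)+\theta\log|\Ycal|,\qquad\omega(\theta):=2(\rho-1)A+\zeta .
\]
Let $Q_{SY}\in\Wcal_\theta$. Then $P_S(s)\le\rho\,Q_S(s)$ for all $s$. Define $Q'(s,y,z):=P_S(s)Q(y,z|s)$. We have
\begin{align*}
D_{Q'}&=\sum_sP_S(s)\,D(Q_{Z|s}\|P_{Z|s})\le\rho D_Q,\\
I_{Q'}&\le\sum_{s,z}P_S(s)Q(z|s)\,D(Q_{Y|sz}\|Q_{Y|z})\le\rho I_Q .
\end{align*}
Moreover, $\|Q'_{SY}-P_{SY}\|_1\le2\theta$, and these two distributions have the same $S$-marginal. Under $Q'$ we can therefore generate from $(S,Y)$ a variable $\tilde Y$ with $(S,\tilde Y)\sim P_{SY}$ and $\Pr[\tilde Y\ne Y]\le\theta$. Let $Q''$ be the law of $(S,\tilde Y,Z)$. By Fano's inequality,
\[
D_{Q''}=D_{Q'}\le\rho D_Q,\qquad I_{Q''}\le I_{Q'}+H(\tilde Y|Y)\le\rho I_Q+\zeta .
\]
If $Q$ attains $F_\theta(E)$, then $D_Q\le A$ and $I_Q\le A$, and hence
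\[
F(E)\le D_{Q''}+[I_{Q''}-E]^+\le F_\theta(E)+(\rho-1)(D_Q+I_Q)+\zeta\le F_\theta(E)+\omega(\theta).
\]
If $Q$ attains $u(P_{SZ})$, then $D_{Q''}=0$, and hence $UI\le I_{Q''}\le u(P_{SZ})+\omega(\theta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Index the coordinates of the $i$th piece by the corresponding exponents of $g$, which form an interval $J_i\subseteq\{0,\dots,M-1\}$. Let $\Delta:=\lfloor LM/t\rfloor\le\theta NmA$. Find polynomials $B_0,\dots,B_{t-1}$ of degree at most $\Delta$, not all zero, such that
\[
\sum_{j=0}^{t-1}B_j(g^e)\,w_{e+j}=0\qquad\text{for all $i$, all $w\in\Lambda_i$, and all $e$ with $\{e,\dots,e+t-1\}\subseteq J_i$.}
\]
This is a homogeneous linear system with at most $LM$ equations and $t(\Delta+1)>LM$ unknowns, so it has a nonzero solution. For $f$ of degree less than $\kappa$, put
\[
R_f(X):=\sum_{j=0}^{t-1}B_j(X)\,f(g^jX).
\]
Suppose that $w_i(f)\in\Lambda_i$ for all but at most $\theta N$ indices. Each index with $w_i(f)\in\Lambda_i$ contributes at least $m_i-t$ roots $g^e$ of $R_f$, and all these roots are distinct. Their number is at least
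\[
M-\theta N\cdot mA-Nt=M-(A+1)\theta Nm\ge\Delta+\kappa>\deg R_f .
\]
Thus $f$ lies in the $\Fb_q$-linear space $V:=\{f\colon\deg f<\kappa,\ R_f=0\}$.

It remains to show that $\dim V\le t-1$. Dividing all $B_j$ by a common power of $X$ does not change $V$. We may therefore assume that $B(X):=\sum_jB_j(0)X^j$ is not the zero polynomial. If $f\in V$ is nonzero with lowest term $f_eX^e$, then the coefficient of $X^e$ in $R_f$ is $f_eB(g^e)$, so $B(g^e)=0$. Since $\kappa\le q-1$ and $\deg B\le t-1$, at most $t-1$ values of $e$ are possible. The space $V$ has a basis whose elements have distinct lowest degrees, so $\dim V\le t-1$. We compute a basis by Gaussian elimination and list the at most $q^{t-1}\le(2n)^{t-1}$ elements of $V$.
\end{proof}

\end{document}
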